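\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newcommand{\nm}[1]{\| #1 \|_2}
\newcommand{\inn}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\operatorname{Prob}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\qd}{q_{\mathrm{det}}}
\newcommand{\qe}{q_{\mathrm{exp}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[Deterministic and expected residual exponents of GRK]{On the deterministic and expected residual exponents of the greedy randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

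\begin{abstract}
Su, Han, Zeng and Xie showed that the linear convergence bound for the greedy randomized Kaczmarz (GRK) method, first proved in expectation, holds for every run. We determine when the expectation can likewise be dropped from bounds that contain no condition number. We consider the relaxed GRK method without momentum, with threshold parameter $\theta\in(0,1)$, and study the normalized squared residual of the $k$-th iterate in the worst case over consistent systems of all sizes. Every run achieves the rate $O(k^{-\sqrt\theta/2})$, and this exponent is optimal. With the probability criterion of Bai and Wu, the expected residual has a strictly larger worst-case exponent if and only if $\theta<1/9$. The gain below $1/9$ follows from a comparison of two independent runs and is not explicit. For $\theta\ge 1/9$ we construct, for each $k$, a very large system on which the method is slow with probability close to one. The results hold both for the original threshold and for the tighter threshold of Su et al.
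\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a consistent linear system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\]
by projecting onto the hyperplane of one equation at a time. Write $a_1^\top,\dots,a_m^\top$ for the rows of $A$, all assumed nonzero. The iteration is
\begin{equation}\label{eq:iter}
x^{(k+1)}=x^{(k)}-\frac{\inn{a_{i_k},x^{(k)}}-b_{i_k}}{\nm{a_{i_k}}^2}\,a_{i_k}.
\end{equation}
Strohmer and Vershynin \cite{SV} proved linear convergence in expectation for the randomized Kaczmarz (RK) method, which samples rows in proportion to their squared norms.

Bai and Wu \cite{BW1,BW2} proposed to sample only from the set
\begin{equation}\label{eq:set}
\cS_k=\left\{i:\frac{|\inn{a_i,x^{(k)}}-b_i|^2}{\nm{a_i}^2}\ge\theta\max_{l\in[m]}\frac{|\inn{a_l,x^{(k)}}-b_l|^2}{\nm{a_l}^2}+(1-\theta)\frac{\nm{Ax^{(k)}-b}^2}{\Gamma_k}\right\},
\end{equation}
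where $\Gamma_k=\|A\|_F^2$, using the probability criterion
\begin{equation}\label{eq:BW}
\prob(i_k=i)=\frac{|\inn{a_i,x^{(k)}}-b_i|^2}{\sum_{l\in\cS_k}|\inn{a_l,x^{(k)}}-b_l|^2},\qquad i\in\cS_k .
\end{equation}
The choice $\theta=1/2$ gives the \emph{greedy randomized Kaczmarz} (GRK) method, and general $\theta$ gives the relaxed GRK method. Their linear convergence in expectation was established in \cite{BW1,BW2} and refined in \cite{GMMN}.

Su, Han, Zeng and Xie \cite{SHZX} noticed that the expectation is not needed. Their improved method, iGRK, takes $\theta=1/2$ and lets $\Gamma_k$ be the sum of $\nm{a_i}^2$ over the rows with nonzero residual. They proved that
\begin{equation}\label{eq:SHZX}
\nm{x^{(k+1)}-x^\star}^2\le\Big(1-\frac{\sigma_{\min}^2(A)}{\Gamma_k}\Big)\nm{x^{(k)}-x^\star}^2
\end{equation}
for every choice of $i_k\in\cS_k$, where $x^\star$ is the solution nearest to $x^{(0)}$. They also showed that the original bound of Bai and Wu holds for every run. The probability criterion thus plays no part in these guarantees. This raises the question of whether the randomness in GRK improves any worst-case rate, or whether a deterministic analysis always does as well.

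In this paper we answer the question for bounds that do not involve $\sigma_{\min}(A)$. Such bounds concern the normalized residual
\[
\cE_k=\frac{\nm{Ax^{(k)}-b}^2}{\|A\|_F^2\,\nm{x^{(0)}-x^\star}^2}.
\]
Consider the method \eqref{eq:iter}--\eqref{eq:BW}. Let $\qd(\theta)$ be the supremum of all $q$ for which some constant $C$ gives $\cE_k\le Ck^{-q}$ with probability one, for all consistent systems, all $x^{(0)}\neq x^\star$ and all $k\ge1$. Define $\qe(\theta)$ in the same way, with the requirement $\E[\cE_k]\le Ck^{-q}$.

\begin{theorem}\label{thm:main}
Let $0<\theta<1$, and let $\Gamma_k$ be chosen either as in \cite{BW1} or as in \cite{SHZX}. Then $\qd(\theta)=\sqrt\theta/2$, and
\[
\qe(\theta)=\qd(\theta)\quad\text{if }\theta\ge\tfrac19,\qquad\qquad \qe(\theta)>\qd(\theta)\quad\text{if }\theta<\tfrac19 .
\]
\end{theorem}

For GRK and iGRK both exponents equal $\sqrt2/4$, so neither the randomness nor the tighter $\Gamma_k$ improves the exponent. For $\theta<1/9$, every deterministic bound of this form loses a power of $k$.

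The closest earlier results are the following. For $\theta=1$, the iteration is the subgradient method with the Polyak step size, applied to the largest normalized residual. Zamani and Glineur \cite{ZG2} proved that the last iterate of that method has exact order $k^{-1/4}$ over convex Lipschitz functions, which gives $\cE_k=O(k^{-1/2})$ when $\theta=1$. Our deterministic upper bound adapts their moving reference point \cite{ZG1,ZG2}. Our examples use a device from \cite{HLPR,ZG2}, namely keeping all unused rows at a common residual. For RK, Derezi\'nski and Dong \cite{DD} proved $\E[\cE_k]=O(k^{-3/4})$, so Theorem \ref{thm:main} also shows that GRK is polynomially slower than RK in this worst-case sense. The cyclic method is treated in \cite{YD}. We know of no earlier determination of $\qd$ or $\qe$ for $0<\theta<1$, and of no earlier separation between them.

The number $1/9$ comes from the following observation. Scale the steps to have length about one. A run that attains the deterministic exponent must keep selecting rows whose residual at earlier iterates was about $1/\sqrt\theta$. Now take two independent runs and one iterate from each. The run whose set $\cS_k$ has the larger total weight is unlikely to select a row with residual noticeably above one at the other iterate. Summing this fact around closed paths in the grid of pairs of times gives $1/\sqrt\theta\le3$. Our examples show that the constant $3$ is sharp.

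\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. The Euclidean norm, the Frobenius norm and the smallest nonzero singular value are denoted by $\nm{\cdot}$, $\|\cdot\|_F$ and $\sigma_{\min}(\cdot)$. For a function $w$ on a finite set, $w(S)$ is its sum over a subset $S$. Throughout, $0<\theta<1$ and $t=\sqrt\theta$. The \emph{residual of row $i$} at $x$ means the normalized quantity $(\inn{a_i,x}-b_i)/\nm{a_i}$.

\subsection{Organization}
Section 2 contains the deterministic bound. Section 3 improves it in expectation for $\theta<1/9$. Section 4 gives the lower bounds and completes the proof of Theorem \ref{thm:main}. Section 5 lists what remains open.

\section{The relaxed greedy randomized Kaczmarz method}

The method is stated in Algorithm \ref{alg}. It is Algorithm 2 of \cite{SHZX} with unit step size and no momentum.

\begin{algorithm}[htpb]
\caption{Relaxed GRK method}\label{alg}
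\raggedright
\textbf{Input:} $A$, $b$, $\theta\in(0,1)$ and $x^{(0)}$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item[1:] Let $\Gamma_k$ be $\|A\|_F^2$, or the sum of $\nm{a_i}^2$ over the rows with nonzero residual.
\item[2:] Form the set $\cS_k$ in \eqref{eq:set}.
\item[3:] Draw $i_k\in\cS_k$ with probabilities $p^{(k)}_i$, which may depend on the previous steps.
\item[4:] Compute $x^{(k+1)}$ by \eqref{eq:iter}.
\end{enumerate}
\end{algorithm}

The last quotient in \eqref{eq:set} is a weighted mean of squared residuals, so $\cS_k$ is nonempty. If an iterate solves the system, we continue with steps of length zero along arbitrary rows.

Put $e_k=x^{(k)}-x^\star$ and
\[
f(z)=\max_{i\in[m]}\frac{|\inn{a_i,z}|}{\nm{a_i}},\qquad R_k=f(e_k).
\]
The function $f$ is a seminorm with $f(z)\le\nm z$, and $\cE_k\le R_k^2/\nm{e_0}^2$. Let $s_k$ be the length of step $k$, and let $v_k=\pm a_{i_k}/\nm{a_{i_k}}$, with the sign chosen so that $\inn{v_k,e_k}\ge0$. Then
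\begin{equation}\label{eq:weak}
e_{k+1}=e_k-s_kv_k,\qquad s_k=\inn{v_k,e_k}\ge tR_k,\qquad |\inn{v_k,z}|\le f(z),
\end{equation}
and, for every $z\in\R^n$,
\begin{equation}\label{eq:id}
\nm{e_{k+1}-z}^2=\nm{e_k-z}^2-s_k^2+2s_k\inn{v_k,z}.
\end{equation}

\subsection{Deterministic convergence}
For an integer $j\ge1$, define the potential
\[
V_j(e)=\min_{z\in\R^n}\big\{\nm{e-z}^2+4jf(z)^2\big\}.
\]
Taking $z=0$ and $z=e$ gives the upper bound in
\begin{equation}\label{eq:V}
\tfrac45f(e)^2\le V_j(e)\le\min\big\{\nm e^2,\ 4jf(e)^2\big\}.
\end{equation}
The lower bound follows from $f(e)\le\nm{e-z}+f(z)$ and the Cauchy--Schwarz inequality.

Fix $j$, let $z_0$ attain the minimum in $V_j(e_0)$, and put $\phi_0=f(z_0)$. For $0\le k<j$ set $\lambda_k=4(j-k)$, $\delta_k=t/\lambda_k$ and
\begin{equation}\label{eq:ref}
z_{k+1}=(1-\delta_k)z_k+\delta_ke_k,\qquad \phi_{k+1}=(1-\delta_k)\phi_k+\delta_ks_k/t .
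\end{equation}
By \eqref{eq:weak} and induction, $f(z_k)\le\phi_k$. Hence both terms of
\[
\Delta_k=(s_k-2\phi_{k+1})^2+2s_k\big(\phi_{k+1}-\inn{v_k,z_{k+1}}\big)
\]
are nonnegative. We keep track of them for use in Section 3.

\begin{lemma}\label{lem:pot}
Let $0\le T<j$ and $\Pi_{j,T}=\prod_{k<T}\big(1-\frac t{4(j-k)}\big)^2$. Every run of Algorithm \ref{alg} satisfies
\[
V_{j-T}(e_T)\le\nm{e_T-z_T}^2+\lambda_T\phi_T^2\le\Pi_{j,T}\Big(V_j(e_0)-\sum_{k<T}\Delta_k\Big).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $f(z_T)\le\phi_T$. Let $W_k=\nm{e_k-z_k}^2+\lambda_k\phi_k^2$, so that $W_0=V_j(e_0)$. By \eqref{eq:id} and \eqref{eq:ref},
\begin{align*}
(1-\delta_k)^2\nm{e_k-z_k}^2&=\nm{e_{k+1}-z_{k+1}}^2+s_k^2-2s_k\inn{v_k,z_{k+1}},\\
(1-\delta_k)^2\lambda_k\phi_k^2&=\lambda_k(\phi_{k+1}-s_k/\lambda_k)^2\ge(\lambda_{k+1}+4)\phi_{k+1}^2-2s_k\phi_{k+1}.
\end{align*}
Adding these gives $W_{k+1}\le(1-\delta_k)^2W_k-\Delta_k$. Iterating and using $\Delta_k\ge0$ proves the second inequality.
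\end{proof}

\begin{theorem}\label{thm:det}
For every $N\ge1$, every run of Algorithm \ref{alg} satisfies
\[
\cE_N\le\frac{R_N^2}{\nm{e_0}^2}\le2N^{-\sqrt\theta/2}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:pot} with $j=N+1$ and $T=N$. We have
\[
\Pi_{N+1,N}\le\exp\Big(-\frac t2\sum_{i=2}^{N+1}\frac1i\Big)\le\Big(\frac2{N+2}\Big)^{t/2},
\]
and the claim follows from \eqref{eq:V}.
\end{proof}

\begin{remark}
The only property of $\cS_k$ used here is $s_k\ge tR_k$. This is the selection rule of Temlyakov's weak greedy algorithm \cite{Tem}.
\end{remark}

\section{Convergence in expectation}

The argument of this section applies to the following class of probability criteria.

\begin{definition}
Let $\kappa\ge1$. A probability criterion is \emph{$\kappa$-balanced} if there are weights $w_1,\dots,w_m>0$, fixed throughout the run, such that whenever $R_k>0$,
\[
\frac1\kappa\cdot\frac{w_i}{w(\cS_k)}\le p_i^{(k)}\le\kappa\cdot\frac{w_i}{w(\cS_k)}\qquad\text{for all }i\in\cS_k .
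\]
\end{definition}

The squared residuals on $\cS_k$ lie between $\theta R_k^2$ and $R_k^2$. Hence \eqref{eq:BW} is $\theta^{-1}$-balanced, with $w_i=\nm{a_i}^2$. Uniform sampling from $\cS_k$ is $1$-balanced. The property is preserved when a run is rescaled or restarted after a given history.

\subsection{Comparison of two independent runs}
The next lemma is the source of the constant $1/9$.

\begin{lemma}\label{lem:two}
For every $c>3$ and $\kappa\ge1$, the following holds for all sufficiently small $\eta>0$, depending only on $c,\kappa,\theta$. Suppose that Algorithm \ref{alg} uses a $\kappa$-balanced criterion, that $R_0\le2/t$, and that $T\ge1/\eta$. Then the expected number of indices $k<T$ that violate
\begin{equation}\label{eq:reg}
|s_k-1|\le\eta\quad\text{and}\quad\inn{v_k,e_0}\ge c
\end{equation}
is greater than $\eta T$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta\to0$, and so $T\to\infty$. The notation $o(T)$ refers to this sequence.

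For $l\le k$, summing \eqref{eq:id} with $z=e_l$ gives $0\le\nm{e_k-e_l}^2\le\sum_{i=l}^{k-1}(2s_iR_l-s_i^2)$. Consequently
\begin{equation}\label{eq:crude}
\nm{e_k-e_l}^2\le(k-l)R_l^2,\qquad\sum_{k<T}s_k^2\le4TR_0^2 .
\end{equation}
In particular, any $o(T)$ of the first $T$ steps have total length $o(T)$.

\emph{Step 1: good times.} Call a time $k<T$ \emph{good} if, given the previous steps, $|s_k-1|>\eta$ has probability at most $\sqrt\eta$. The expected number of other times is at most $\sqrt\eta\,T$. Put $Z_k=w(\cS_k)$ if $k$ is good, and $Z_k=\infty$ otherwise.

Let $\cB_k$ be the set of rows whose residual at time $k$ exceeds $1+\eta$ in modulus. At a good time, some row of $\cS_k$ has residual at most $1+\eta$ in modulus. By \eqref{eq:set}, this implies $R_k\le2/t$ and $\cB_k\subseteq\cS_k$. Since $i_k\in\cB_k$ has conditional probability at most $\sqrt\eta$, balance gives
\begin{equation}\label{eq:B}
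w(\cB_k)\le\kappa\sqrt\eta\,Z_k .
\end{equation}

\emph{Step 2: conflicts.} Take a second, independent run from $e_0$, and mark its quantities by primes. Say that step $k$ of the first run \emph{conflicts} with time $l$ of the second if
\[
Z'_l\le Z_k<\infty\quad\text{and}\quad i_k\in\cB'_l .
\]
Given the second run and the first $k$ steps of the first run, this has probability at most $\kappa^2\sqrt\eta$, by balance and \eqref{eq:B}. We define conflicts in the same way with the runs exchanged, and between a step $k$ and a time $l\le k$ of the same run. The same bound applies.

For a fixed time and a fixed run, Azuma's inequality shows that more than $\kappa^2\sqrt\eta\,T+T^{2/3}$ steps of the run conflict with that time with probability at most $\exp(-T^{1/3}/2)$. There are $4T$ such counts. Hence, with probability tending to one, all of them are $o(T)$.

\emph{Step 3: the staircase.} Define a path in the grid, starting at $(0,0)$. From $(k,l)$ with $k,l<T$, move to $(k+1,l)$ if $Z_k\ge Z'_l$, and to $(k,l+1)$ otherwise. In each move one run takes a step while the other rests.

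The resting iterate is $e_0$ or belongs to a good time. Indeed, the first run rests only if $Z_k<\infty$, and once this has happened, $\min\{Z_k,Z_l'\}$ stays finite. Whether the path makes a given move from $(k,l)$ is determined by the first $k$ steps of the first run and the first $l$ steps of the second. Therefore the expected number of moves whose step conflicts with the resting time is at most $2T\kappa^2\sqrt\eta$.

By Markov's inequality, we may fix an outcome of the two runs in which the numbers of violations of \eqref{eq:reg}, of times that are not good, and of conflicts in all the counts above are $o(T)$.

\emph{Step 4: closing the path.} Let $\zeta=\max\{\min_kZ_k,\min_lZ_l'\}<\infty$. Let $K$ and $K'$ be the first times with $Z_K\le\zeta$ and $Z'_{K'}\le\zeta$. The staircase passes through $(K,K')$, because the run that arrives first rests until the other arrives.

Put $G(k,l)=\inn{e_k,e_l'}$. An increment of $G$ has the form $-s_k\inn{v_k,e'_l}$ or $-s'_l\inn{v'_l,e_k}$. Along the staircase, all but $o(T)$ increments have modulus at most $(1+\eta)^2$. The others total $o(T)$, since $f\le2/t$ at the resting iterate. The same holds along the segment from $(0,K')$ to $(K,K')$, because $Z_k>\zeta\ge Z'_{K'}$ for $k<K$. Together with \eqref{eq:reg}, this gives
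\begin{align*}
G(0,0)-G(K,K')&\le K+K'+o(T),\\
G(K,K')-G(0,K')&\le K+o(T),\\
G(0,K')-G(0,0)&\le-cK'+o(T).
\end{align*}
Adding yields $cK'\le2K+K'+o(T)$. Using $(K,0)$ in place of $(0,K')$ yields $cK\le2K'+K+o(T)$. Thus $(c-3)(K+K')\le o(T)$, and both $K$ and $K'$ are $o(T)$.

One of $K,K'$ minimizes $Z$ along its own run; suppose that it is $K$. Then $Z_k\ge Z_K$ for all $k$. The bound on conflicts within this run and \eqref{eq:reg} give
\[
\inn{e_K-e_T,e_0-e_K}=\sum_{k=K}^{T-1}s_k\inn{v_k,e_0-e_K}\ge(c-1)T-o(T).
\]
By \eqref{eq:crude}, the left side is at most $4t^{-2}\sqrt{TK}=o(T)$. This is a contradiction.
\end{proof}

\subsection{Convergence analysis}
When $1/t>3$, near equality in Lemma \ref{lem:pot} would produce the behavior that Lemma \ref{lem:two} excludes.

\begin{lemma}\label{lem:gain}
Let $\theta<1/9$ and $\kappa\ge1$. There are $\epsilon,\epsilon'\in(0,1/2)$ and $j_0$, depending only on $\theta$ and $\kappa$, such that for every $\kappa$-balanced criterion, every $j\ge j_0$ and $T=\lfloor\epsilon j\rfloor$,
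\[
\E[V_{j-T}(e_T)]\le(1-\epsilon')\,\Pi_{j,T}V_j(e_0).
\]
\end{lemma}

\begin{proof}
Fix $c\in(3,1/t)$. Take $\eta<1$ small enough for Lemma \ref{lem:two} and for $(1-\eta)/t-\eta\ge c$. Set $\epsilon=t\eta/100$. Then $\lambda_k\ge2j$ for $k\le T$, and $\Pi_{j,T}\ge1/2$.

Suppose that no $\epsilon'$ and $j_0$ work. After rescaling, there is a sequence of instances with $j\to\infty$, $V_j(e_0)=j$ and $\E[V_{j-T}(e_T)]\ge(1-o(1))\Pi_{j,T}\,j$. By Lemma \ref{lem:pot} and Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:near}
V_{j-T}(e_T)\ge j/4,\qquad\sum_{k<T}\Delta_k=o(j).
\end{equation}

Consider an outcome satisfying \eqref{eq:near}. Lemma \ref{lem:pot}, applied from time $k<T$, and \eqref{eq:V} give
\[
4jR_k^2\ge V_{j-k}(e_k)\ge V_{j-T}(e_T)\ge j/4 .
\]
Hence $s_k\ge t/4$. The same lemma gives $\lambda_k\phi_k^2\le j$, so $\phi_k\le1$ for $k\le T$.

The first term of $\Delta_k$ shows that $\sum_{k<T}|s_k-2\phi_{k+1}|=o(T)$. Since $|\phi_{k+1}-\phi_k|\le(s_k+1)/(2j)$, it follows that $|\phi_k-\phi_0|\le2\epsilon$ for $k\le T$. Let $s=2\phi_0$, which is not random. Then $|s_k-s|\le5\epsilon$ for all but $o(T)$ indices $k<T$. In particular, $s\ge t/5$ and $5\epsilon\le\eta s$.

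For the second term of $\Delta_k$, expand the recursion \eqref{eq:ref}. The numbers $\phi_0-\inn{v_k,z_0}$ and $s_i/t-\inn{v_k,e_i}$ are nonnegative, and the products of the factors $1-\delta_l$ are at least $1/2$. Thus
\[
\phi_{k+1}-\inn{v_k,z_{k+1}}\ge\frac t{8j}\sum_{i\le k}\big(s_i/t-\inn{v_k,e_i}\big).
\]
As $s_k\ge t/4$, we obtain $\sum_{i\le k<T}(s_i/t-\inn{v_k,e_i})=o(T^2)$. Hence all but $o(T^2)$ pairs $i\le k<T$ satisfy
\begin{equation}\label{eq:pairs}
|s_i-s|\le\eta s,\qquad|s_k-s|\le\eta s,\qquad\inn{v_k,e_i}\ge cs .
\end{equation}

There are at most $T^2$ pairs, so the expected number violating \eqref{eq:pairs} is also $o(T^2)$. By averaging, there are an index $i\le T/2$ and a history of the first $i$ steps given which the expected number of violating $k\in[i,T)$ is $o(T)$. Given this history, $s_i\le2s$ has positive probability, so $R_i\le2s/t$. The run restarted at time $i$ and rescaled by $1/s$ contradicts Lemma \ref{lem:two}.
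\end{proof}

\begin{theorem}\label{thm:exp}
Let $0<\theta<1/9$ and $\kappa\ge1$. There are $q>\sqrt\theta/2$ and $C$, depending only on $\theta$ and $\kappa$, such that Algorithm \ref{alg} with any $\kappa$-balanced criterion satisfies
\[
\E[\cE_N]\le\frac{\E[R_N^2]}{\nm{e_0}^2}\le CN^{-q}\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{proof}
We may assume that $j_0\ge1/\epsilon$. Starting from $j=N+1$, apply Lemma \ref{lem:gain} to successive blocks of steps, conditionally on the past, until $j<j_0$. Then use Lemma \ref{lem:pot} to reach $j=1$.

A block replaces $j$ by a number at least $(1-\epsilon)j$. The number of blocks is therefore at least $\log((N+1)/j_0)/|\log(1-\epsilon)|$, and each gains a factor $1-\epsilon'$ over the proof of Theorem \ref{thm:det}. The claim follows with $q=t/2+\log(1-\epsilon')/\log(1-\epsilon)$.
\end{proof}

\section{Lower bounds}

\begin{theorem}\label{thm:low}
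Let $0<\theta<1$ and $q>\sqrt\theta/2$. There is $c_0>0$, depending only on $\theta$ and $q$, with the following property. For every $N\ge1$ and $\rho\in(0,1)$ there are a consistent system with unit rows and an initial point for which
\[
\cE_N\ge c_0N^{-q}
\]
with positive probability. If $\theta\ge1/9$, the probability is at least $1-\rho$. This holds for both choices of $\Gamma_k$, and for both \eqref{eq:BW} and uniform sampling from $\cS_k$.
\end{theorem}

The rows will be arranged in levels, and step $k$ is meant to use level $k$. The main coordinates belong to the edges of a graph on the levels. Through these edges, each step raises the residuals of later levels. Repeating early rows much more often than late ones makes the method prefer the earliest available level.

The difficulty is that, for $\theta<1/4$, a used row can reenter $\cS_k$ with a large negative residual. We therefore split each level into many variants, distinguished by a label, so that only the variants carrying the selected label can reenter. Later rows must in turn depend on this label, and those built for a wrong label must be below the threshold when their turn comes.

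\subsection{The construction}
Choose $c$ with $\max\{1,1/(2q)\}<c<1/t$. If $\theta\ge1/9$, then $c<3$ and we put $r=2/5$. Otherwise put $r=0$. For $\nu\in(0,1)$ let
\[
\mu=c-\frac{1+\nu}2,\qquad\omega=\frac\mu{2c}.
\]
We fix $\nu$ so small that
\begin{equation}\label{eq:par}
\tfrac14<\omega<\tfrac12,\qquad1-2\omega<q,\qquad r\mu+\nu<1,\qquad 2r\mu+\nu<(5/2)^{2\omega}.
\end{equation}
This is possible because the inequalities hold at $\nu=0$. For the last one, the left side is at most $7/5<(5/2)^{1/2}$ if $c\le9/4$. If $c>9/4$, it is less than $2<(5/2)^{7/9}$, while $2\omega>7/9$.

Since $0<1-\nu-r\mu<(2-r)\mu$, there are $h_0,\dots,h_L>0$ with
\begin{equation}\label{eq:h}
\sum_ih_i=1,\qquad(2-r)\mu\sum_ih_i^2=1-\nu-r\mu .
\end{equation}
Put $H_j=\sum_{i<j}h_i$, so that $H_j=0$ for $j\le0$ and $H_j=1$ for $j>L$. From $2\sum_ih_iH_i=1-\sum_ih_i^2$ we get
\begin{equation}\label{eq:one}
c-(2-r)\mu\sum_ih_iH_i=1 .
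\end{equation}

Let $U$ be a large integer. In Sections 4.1--4.3, $o(1)$ denotes a quantity that tends to zero as $U\to\infty$, uniformly in $N$, in the indices and in the labels. Thus $U$ can eventually be fixed in terms of $\theta$ and $q$.

\emph{The graph.} For integers $k<N+U$, including negative ones, put
\[
u_k=N+U-k,\qquad s_k=u_k^{-\omega}.
\]
The increasing numbers $s_k$ will be the step lengths. An \emph{edge} is a pair $(l,k)$ with $l<k$, $l<N$ and $-L\le k<N+U$. It is \emph{long} if $u_k\le r^2u_l$, and \emph{short} otherwise. Give it the coefficients
\[
\alpha_{lk}=(\mu/2)^{1/2}(u_lu_k)^{-1/4},\qquad\beta_{lk}=\alpha_{lk}(u_k/u_l)^{1/2}.
\]
Then $\alpha_{lk}\beta_{lk}=\mu/(2u_l)$, and $\alpha_{lk}s_l>\beta_{lk}s_k$ because $\omega<1/2$. For $-L\le k<N$, comparison with integrals gives
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum_{l<k}\beta_{lk}^2&=\mu+o(1),&\qquad\sum_{l<k}\frac{\mu s_l}{2u_l}&=(c+o(1))s_k,\\
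\sum_{l:\,(k,l)\text{ long}}\alpha_{kl}^2&=r\mu+o(1),& X_k:=\sum_{l:\,(k,l)\text{ short}}\alpha_{kl}^2&=(1-r)\mu+o(1).
\end{aligned}
\end{equation}

\emph{The colors.} Each edge carries a probability distribution $\pi_{lk}$ on the set of colors $\{*,0,\dots,N-1\}$. An edge with $l<0$ has color $*$. A long edge with $l\ge0$ has color $l$. All short edges leaving $k$ share one distribution $\pi_k$, defined recursively as follows. Put
\[
\Lambda_k(d)=\sum_{l<k}\pi_{lk}(d)\,\beta_{lk}\Big(\alpha_{lk}\frac{s_l}{s_k}-\beta_{lk}\Big),\qquad Y_k(d)=\sum_{l<k}\pi_{lk}(d)\,\beta_{lk}^2 .
\]
These numbers are nonnegative, and their sums over all colors are $c-\mu+o(1)$ and $\mu+o(1)$. Set
\begin{equation}\label{eq:pi}
\pi_k(d)=r\mu\,\Lambda_k(d)/X_k\qquad(d\ne*),
\end{equation}
and give the remaining mass to $*$. This is legitimate, since the numbers in \eqref{eq:pi} sum to at most $\frac23(c-\mu)+o(1)<1$.

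Let $\cP_k=\{d\ge0:(d,k)\text{ is a long edge}\}$. This is an initial segment of the levels before $k$, and it grows with $k$. By induction, the edges entering $k$ and the short edges leaving $k$ carry only colors in $\cP_k\cup\{*\}$.

\emph{The vectors.} Fix an integer $B\ge N^2/(\theta\rho)$, and define $M_k=(B\prod_{0\le d<k}M_d)^N$ for $0\le k<N$. A \emph{labeling} is a sequence $\iota$ with $\iota_d\in[M_d]$ and $\iota_*=1$. Take orthonormal vectors $\xi_{lk}^{d,i}$ in $\ell^2$, one for each edge, color and label, and put
\begin{align*}
\xi_{lk}(\iota)&=\sum_d\sqrt{\pi_{lk}(d)}\,\xi_{lk}^{d,\iota_d},\\
y_k(\iota)&=\sum_{l<k}\beta_{lk}\xi_{lk}(\iota)-\sum_{l:\,(k,l)\text{ short}}\alpha_{kl}\xi_{kl}(\iota)&&(-L\le k<N),\\
\tilde v_k(\iota)&=\sum_{i=0}^Lh_iy_{k-i}(\iota)-\sum_{l:\,(k,l)\text{ long}}\alpha_{kl}\xi_{kl}(\iota)&&(0\le k<N).
\end{align*}
The vector $\tilde v_k(\iota)$ depends only on the labels in $\cP_k\cup\{k\}$, and its norm does not depend on $\iota$. Distinct vectors $y_{k-i}(\iota)$ share one edge and have inner product $O(1/U)$. So \eqref{eq:h} and \eqref{eq:sums} give
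\begin{equation}\label{eq:norm}
\nm{\tilde v_k(\iota)}^2=1-\nu+o(1).
\end{equation}

For $0\le j\le N$, define
\[
F_k(j)=\frac1{s_k}\sum_{i:\,k+i<j}h_is_{k+i},\qquad\text{so that}\quad H_{j-k}\le F_k(j)\le(1+o(1))H_{j-k}.
\]
For a short edge let $F_{lk}(j)=F_l(j)$. For a long edge let $F_{lk}(j)$ be $1$ if $l<j$, and $0$ otherwise. Put
\[
E_{lk}(j)=\alpha_{lk}s_lF_{lk}(j)-\beta_{lk}s_kF_k(j),\qquad\tilde e_j(\iota)=\sum_{(l,k)}E_{lk}(j)\,\xi_{lk}(\iota).
\]
Comparing coefficients shows that $\tilde e_{j+1}(\iota)=\tilde e_j(\iota)-s_j\tilde v_j(\iota)$. Since $F_k(j)\le(1+o(1))F_{lk}(j)$, we have
\begin{equation}\label{eq:E}
-o(1)\,\alpha_{lk}s_l\le E_{lk}(j)\le\alpha_{lk}s_lF_{lk}(j).
\end{equation}
The vector $\tilde e_0$ involves only edges with $l<0$, so it does not depend on $\iota$. As $\omega>1/4$,
\begin{equation}\label{eq:e0}
\nm{\tilde e_0}^2\le\mu\sum_{u\le N+U+L}u^{-1/2}\sum_{u>N+U}u^{-1/2-2\omega}=O\big((N+U)^{1-2\omega}\big).
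\end{equation}

\subsection{Residual analysis}

\begin{lemma}\label{lem:res}
Let $U$ be large, let $0\le j,k<N$, and let $\iota,\iota'$ be labelings. Put $\varrho=\inn{\tilde v_k(\iota'),\tilde e_j(\iota)}$.
\begin{enumerate}
\item[(i)] We always have $-(\mu+o(1))s_j\le\varrho\le(c+o(1))s_j$.
\item[(ii)] Let $k=j$. If $\iota'$ and $\iota$ agree on $\cP_j$, then $\varrho$ equals a number $\tilde s_j=(1+o(1))s_j$ that does not depend on the labels. Otherwise $\varrho<\tilde s_j$.
\item[(iii)] Let $r=2/5$ and $k\le j$. Then $-(2r\mu+o(1))s_k\le\varrho\le(1+o(1))s_k$. If $k=j$ or $\iota'_k\ne\iota_k$, the lower bound improves to $-(r\mu+o(1))s_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the set of colors on which $\iota$ and $\iota'$ agree, so that $*\in D$. Then $\inn{\xi_{lk}(\iota'),\xi_{lk}(\iota)}=\pi_{lk}(D)$. Hence, for any $-L\le k<N$, the inner product $\inn{y_k(\iota'),\tilde e_j(\iota)}$ equals
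\begin{equation}\label{eq:Phi}
\Phi_{kj}(D):=\sum_{l<k}\pi_{lk}(D)\beta_{lk}E_{lk}(j)-\pi_k(D)\sum_{l:\,(k,l)\text{ short}}\alpha_{kl}E_{kl}(j),
\end{equation}
which is additive in $D$. We can write
\[
\varrho=\sum_ih_i\Phi_{k-i,j}(D)+\varrho',
\]
where $\varrho'$ comes from the long edges leaving $k$. We have $\varrho'=0$ if $j\le k$ or $\iota'_k\neq\iota_k$. Otherwise \eqref{eq:sums} and \eqref{eq:E} give $-(r\mu+o(1))s_k\le\varrho'\le o(1)s_k$.

We first estimate $\Phi_{kj}$. If $k\ge j$, then $0\le\Phi_{kj}(D)\le(c+o(1))s_j$ by \eqref{eq:sums}. If $k\le j$ and $H=H_{j-k}$, then
\begin{equation}\label{eq:main}
\Phi_{kj}(D)/s_k=\Lambda_k(D)+(1-H)Y_k(D)-H'\pi_k(D)X_k+o(1)
\end{equation}
for some $H'\in[0,H]$, with $H'=H$ when $j-k\le2L$. Indeed, in the first sum of \eqref{eq:Phi} we have $F_{lk}(j)=1+o(1)$, except on at most $L$ edges, each of which contributes $O(s_k/U)$. The second sum is bounded by \eqref{eq:E}. When $j-k\le2L$, at most $2L$ of its edges have $F_l(j)\ne0$, and each of these contributes $O(s_k/U)$.

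For $k\le j$, formula \eqref{eq:main} has the following consequences, each up to $o(1)$.
\begin{enumerate}
\item[(a)] We have $-(1-r)\mu\le\Phi_{kj}(D)/s_k\le c$. If $j-k>L$, the upper bound improves to $c-\mu<1$.
\item[(b)] If $j-k\le2L$, then $\Phi_{kj}(D)/s_k\le c-(2-r)\mu H$, with equality when $D$ contains all colors. This holds because, by \eqref{eq:pi} and $r\mu<1$, every color other than $*$ contributes a nonnegative amount to the main term of \eqref{eq:main}.
\item[(c)] If $r=2/5$, then $\Phi_{kj}(D)/s_k\ge-r\mu$. Indeed, $\pi_k(D)X_k=X_k-r\mu\Lambda_k(D^c)$, so the main term is at least
\[
\Lambda_k(D)+r\mu\Lambda_k(D^c)-X_k\ge r\mu(c-\mu)-(1-r)\mu\ge\frac\mu5-\frac{3\mu}5 .
\]
\end{enumerate}

Note that $s_{k-i}=(1+o(1))s_k$ for $0\le i\le L$. Part (i) follows from (a), the bound for $k\ge j$ and the bounds on $\varrho'$. The value of $\tilde s_j$ in (ii) follows from (b) and \eqref{eq:one}. The upper bound in (iii) follows from (b) and \eqref{eq:one} if $j-k\le L$, and from (a) otherwise. The lower bounds in (iii) follow from (c).

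It remains to prove the strict inequality in (ii), for which no error term is allowed. Let $d\ne*$ and $j-L\le k\le j$, and put $F=F_k(j)$. Since $h_{j-k}>0$, for large $U$ every edge $(l,k)$ satisfies
\[
F<H_{j-k+1}\le F_{lk}(j).
\]
So the first sum in $\Phi_{kj}(\{d\})$ is at least $Fs_k\Lambda_k(d)$, with strict inequality if some edge entering $k$ carries the color $d$. By \eqref{eq:pi} and \eqref{eq:E}, the subtracted term is at most $r\mu Fs_k\Lambda_k(d)$. Hence $\Phi_{kj}(\{d\})\ge0$, and $\Phi_{jj}(\{d\})>0$ for $d\in\cP_j$. A disagreement on $\cP_j$ therefore strictly lowers $\varrho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
We take $b=0$. Let $\psi_{-1},\dots,\psi_N$ and $\psi'_0,\dots,\psi'_N$ be further orthonormal vectors. Only finitely many rows and one initial point will be used, and we identify their span with $\R^n$.

\emph{Step 1: unit rows with exact step lengths.} The rows of level $k$, for $0\le k<N$, are
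\[
v_k(\iota)=\tilde v_k(\iota)+\chi_k\psi_k+\chi'_k\psi_{k-1}+U^{-1/4}\psi'_k,\qquad\chi'_k=\frac{\tilde s_k-s_k}{\chi_{k-1}s_{k-1}} .
\]
Here $\chi_{-1}=\sqrt\nu$, and $\chi_k>0$ is chosen to make $v_k(\iota)$ a unit vector. If $\chi_{k-1}\ge\sqrt\nu/2$, then Lemma \ref{lem:res}(ii) and \eqref{eq:norm} give $\chi'_k=o(1)$ and $\chi_k=\sqrt\nu+o(1)$. By induction, these estimates hold uniformly in $k$. Put
\[
x^{(0)}=\tilde e_0-\chi_{-1}s_{-1}\psi_{-1}-\tau\psi_N+\tau'\psi'_N,\qquad x^{(j)}(\iota)=x^{(0)}-\sum_{k<j}s_kv_k(\iota).
\]
The numbers $\tau,\tau'>0$ are chosen below and do not affect the residuals of these rows. The point $x^{(j)}(\iota)$ depends only on $\iota_0,\dots,\iota_{j-1}$.

At $x^{(j)}(\iota)$, the new coordinates add to the residual of a row of level $k$ the amount $0$ if $j<k$, the amount $s_k-\tilde s_k$ if $j=k$, and $-(\nu+o(1))s_k$ if $j>k$. Call $v_j(\iota')$ \emph{correct} at $x^{(j)}(\iota)$ if $\iota'$ and $\iota$ agree on $\cP_j$. For large $U$ and $j<N$, Lemma \ref{lem:res} and \eqref{eq:par} give the following.
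\begin{enumerate}
\item[(A)] All residuals have modulus less than $s_j/t$. Here we use $\mu+\nu<c<1/t$.
\item[(B)] Every correct row has residual exactly $s_j$.
\item[(C)] If $r=2/5$, the residual of $v_k(\iota')$ has modulus less than $s_j$ in each of three cases: $k=j$ and the row is not correct; $k<j$ and $\iota'_k\ne\iota_k$; or $k\in\cP_j$. In the last case we use $s_j\ge(5/2)^{2\omega}s_k$.
\end{enumerate}
Projecting onto a correct row $v_j(\iota')$ leads to $x^{(j+1)}(\iota)$ with $\iota_j=\iota'_j$.

\emph{Step 2: a row that sets the threshold.} There are finitely many inequalities in (A) and (C). Choose $\delta\in(0,1)$ such that they remain true with $(1-\delta)s_j$ in place of $s_j$. Add, as level $N$, the row
\[
\chi\psi'_N-\frac{(1-\delta)U^{1/4}}t\sum_{k=0}^{N-1}\frac{s_{k+1}-s_k}{s_k}\,\psi'_k .
\]
The second term has squared norm $O(U^{1/2}\sum_{k<N}u_k^{-2})=o(1)$, so this is a unit vector for some $\chi=1-o(1)$. We now fix $U$. With $\tau'=(1-\delta)s_0/(t\chi)$, the residual of this row at $x^{(j)}(\iota)$ is $(1-\delta)s_j/t$. By (A), it is the largest residual so far.

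\emph{Step 3: multiplicities.} Let $Q_k=\prod_{d\in\cP_k}M_d$. The rows of level $k<N$ are indexed by the $Q_kM_k$ choices of labels on $\cP_k\cup\{k\}$. Repeat the rows of each level equally often, so that level $k$ has $m_k$ rows in all, where
\[
m_N=\prod_{d<N}M_d,\qquad m_k=BQ_km_{k+1}.
\]

Finally, add $m_*\ge\sum_km_k$ copies of the row $(\psi_{N-1}+\psi_N)/\sqrt2$. At $x^{(j)}(\iota)$ with $j<N$, their residual is $-\tau/\sqrt2\ne0$. Hence $\Gamma_j\ge m_*$ for both choices of $\Gamma_j$. Take $\tau<(1-\delta)s_0$ small and then $m_*$ large, so that $\nm{Ax^{(j)}(\iota)}^2/\Gamma_j\le\delta s_0^2$ for all $\iota$ and all $j<N$.

The right side of the inequality in \eqref{eq:set} then lies between $(1-\delta)^2s_j^2$ and $s_j^2$. Thus $\cS_j$ contains all correct rows. It contains none of the last $m_*$ rows and, if $r=2/5$, none of the rows in (C).

\emph{Step 4: the final residual.} With positive probability, the first $N$ selected rows are all correct. In that event the last $m_*$ rows, which make up at least half of $A$, have residual of modulus at least $\chi_{N-1}s_{N-1}/\sqrt2$ at time $N$. Therefore
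\[
\frac{\nm{Ax^{(N)}-b}^2}{\|A\|_F^2}\ge\frac{\chi_{N-1}^2s_{N-1}^2}4\ge\frac\nu{16}(U+1)^{-2\omega}.
\]
By \eqref{eq:e0}, $\nm{x^{(0)}-x^\star}^2\le\nm{x^{(0)}}^2=O(N^{1-2\omega})$. Since $1-2\omega<q$, this gives $\cE_N\ge c_0N^{-q}$.

\emph{Step 5: the probability when $\theta\ge1/9$.} At $x^{(j)}(\iota)$ there are $m_j/Q_j=Bm_{j+1}$ correct rows, and no other row of level $j$ lies in $\cS_j$. We claim that each of the other $N$ levels has at most $m_{j+1}$ rows in $\cS_j$.

This is clear for $k>j$, and it follows from (C) for $k\in\cP_j$. Let $k<j$ and $k\notin\cP_j$. By (C), at most $m_k/M_k$ rows of level $k$ lie in $\cS_j$. For $i\le j$ we have $\cP_i\subseteq\cP_j\subseteq\{0,\dots,k-1\}$, and so
\[
m_k=m_{j+1}\prod_{i=k}^jBQ_i\le m_{j+1}\Big(B\prod_{d<k}M_d\Big)^N=m_{j+1}M_k .
\]
This proves the claim.

All rows have unit norm, so under either criterion the probabilities of two rows of $\cS_j$ differ by a factor of at most $1/\theta$. Step $j$ therefore selects a row that is not correct with probability at most $N/(\theta B)$. The first $N$ steps are all correct with probability at least $1-N^2/(\theta B)\ge1-\rho$. \qed

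\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:det} gives $\qe(\theta)\ge\qd(\theta)\ge\sqrt\theta/2$. Theorem \ref{thm:low} gives $\qd(\theta)\le\sqrt\theta/2$, and also $\qe(\theta)\le\sqrt\theta/2$ when $\theta\ge1/9$. For $\theta<1/9$, apply Theorem \ref{thm:exp} with $\kappa=1/\theta$.
\end{proof}

\subsection{Iteration complexity}
In \cite[Section 2.2]{SHZX}, the deterministic analysis gives a smaller iteration count than the one derived from the expected error. We can make the corresponding comparison for the residual, using the criterion \eqref{eq:BW}.

Let $K(\varepsilon)$ be the least $K$ such that, on every instance, $\cE_k\le\varepsilon$ with probability one for each $k\ge K$. For fixed $\rho\in(0,1)$, define $K_\rho(\varepsilon)$ in the same way, with probability at least $1-\rho$. As $\varepsilon\to0$, Theorems \ref{thm:det} and \ref{thm:low} give
\[
K(\varepsilon)=\varepsilon^{-2/\sqrt\theta+o(1)}.
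\]
If $\theta\ge1/9$, they give the same expression for $K_\rho(\varepsilon)$. If $\theta<1/9$, Theorem \ref{thm:exp} and Markov's inequality give $K_\rho(\varepsilon)=O((\rho\varepsilon)^{-1/q})$ with $1/q<2/\sqrt\theta$. Allowing a fixed probability of failure thus saves a power of $1/\varepsilon$ exactly when $\theta<1/9$.

\begin{remark}
Like \eqref{eq:SHZX}, these statements concern the current iterate. The best iterate is easier to control, since $\sum_ks_k^2\le\nm{e_0}^2$ gives $\min_{k<N}\cE_k\le1/(\theta N)$ for every run.
\end{remark}

\section{Concluding remarks}
For the relaxed GRK method with $0<\theta<1$, a deterministic analysis gives the optimal worst-case exponent of the expected residual precisely when $\theta\ge1/9$. This range includes the methods of \cite{BW1} and \cite{SHZX} with $\theta=1/2$ and no momentum. Within it, raising $\theta$ improves the exponent, while removing the satisfied rows from $\Gamma_k$ does not.

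Three questions remain open. We have not determined the value of $\qe(\theta)$ for $\theta<1/9$. The systems of Section 4 depend on $N$ and have extremely many rows, so the transition could lie elsewhere for unit-row systems of size polynomial in $N$. Finally, we have not treated the momentum variant of \cite{SHZX}, for which the transition may depend on the step size and the momentum parameter.

\end{document}
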